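\documentclass[12pt,reqno]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[breaklinks=true]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{question}[theorem]{Question}
\numberwithin{equation}{section}
\allowdisplaybreaks
\newcommand{\eps}{\varepsilon}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Sad}{S^{\mathrm{ad}}}
\newcommand{\V}{\mathcal{V}}
\newcommand{\D}{\mathcal{D}}

\begin{document}
\title[Thresholding with finitely many features]{On positive definite thresholding with finitely many features}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Damase and Pascoe showed that a soft thresholding function which preserves rank $n$ correlation matrices of every size must collapse the signal. We determine how the collapse depends on the size $N$. Let $\eps$ be the threshold, put $\kappa=\log N/\log(1/\eps)$, and fix $t\in(0,1)$. As $\eps\to0$ and $J=\min\{\kappa,n/2\}\to\infty$, the largest value that a positivity preserving Borel function, applied off the diagonal, can guarantee to all correlations at least $t$ is $(\beta+o(1))^J$. The base $\beta$ is an explicit function of $t$ and $2J/n$, running from $t$ to $2t/(1+t)$.

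For procedures which may depend arbitrarily on the whole matrix, we prove the same worst case upper bound with $\kappa/2$ in place of $\kappa$, and we attain it when $n=o(\log N)$. The proofs rest on a Schwarz lemma for the sphere and on the construction of positive definite functions which are nearly extremal for it.
\end{abstract}
\maketitle

\section{Introduction}
Given $n$ observations of $N$ features, one obtains an $N\times N$ correlation matrix $M=(M_{ab})$ of rank at most $n$. To {\bf threshold} $M$ at level $\eps$ is to set its entries of modulus at most $\eps$ to zero \cite{BL}. The result is in general indefinite, and restoring positivity costs some of the large entries. We ask how much.

Damase and Pascoe \cite{DP} study continuous functions $f$ with $f(1)=1$ which vanish on $[-\eps,\eps]$ and are {\bf positive definite on $S^{n-1}$}, meaning that $(f(M_{ab}))$ is positive semidefinite for all such $M$ and all $N$. They show that these functions exist, and that the linear Gegenbauer coefficient, their measure of faithfulness, is $\mathcal O(1/n)$. They also observe that shrinking toward the identity cannot rescue other functions as $N\to\infty$. Neither statement says what happens at a given $N$. There the Gegenbauer coefficients of a thresholder need not be nonnegative, so we measure the surviving entries directly.

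\begin{definition}\label{def:signal}
Let $N,n\ge2$ and $0<\eps<t<1$. A {\bf thresholder} is a Borel function $f:[-1,1]\to\mathbb R$ vanishing on $[-\eps,\eps]$ such that, for every $N\times N$ correlation matrix $M$ of rank at most $n$, applying $f$ to the off-diagonal entries of $M$ gives a correlation matrix. The {\bf entrywise signal} is
\[ S_{N,n}(\eps,t)=\sup_f\ \inf_{t\le s\le1}f(s). \]
The {\bf adaptive signal} $\Sad_{N,n}(\eps,t)$ is the supremum of the $c$ such that for every such $M$ there is a correlation matrix $R$ with $R_{ab}=0$ when $|M_{ab}|\le\eps$ and $R_{ab}\ge c$ when $M_{ab}\ge t$.
\end{definition}

\begin{remark}
Thresholders include the functions of \cite{DP}, as well as hard or soft thresholding followed by a sufficient fixed shrinkage. The adaptive signal covers every procedure that produces the required zeros, including projection and semidefinite programming. Clearly $S\le\Sad$, and both are nonincreasing in $N$ and $n$.
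\end{remark}

The size enters through $\kappa=\log N/\log(1/\eps)$. For $0<\gamma<1$ and $y=(1-t)/(1+t)$, define
\begin{equation}\label{eq:beta}
\beta(\gamma,t)=(1-y)\max_{0\le\xi\le1}\ \frac{\xi}{\gamma}\left(\frac{(1-\xi)(1-\xi y)}{1-\gamma}\right)^{(1-\gamma)/\gamma},
\end{equation}
and put $\beta(0,t)=t$ and $\beta(1,t)=2t/(1+t)$. Our main result, Theorem \ref{thm:main}, states that for fixed $t$, as $\eps\to0$ and $J=\min\{\kappa,n/2\}\to\infty$ at any relative rates,
\[ S_{N,n}(\eps,t)=\bigl(\beta(2J/n,t)+o(1)\bigr)^{J}. \]
Theorem \ref{thm:adaptive} gives the same formula for $\Sad$, with $\kappa/2$ in place of $\kappa$, when also $n=o(\log N)$. Its upper bound holds without that extra assumption. Thus, in this limit and on the exponential scale, the collapse is complete at $N=\eps^{-n/2}$ for entrywise functions and at $N=\eps^{-n}$ for arbitrary procedures, and not before. At the usual statistical threshold, a collapse occurs only if $N$ is superpolynomial in $n$; see Section \ref{sec:stat}.

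The closest earlier work is \cite{DP}. Guillot and Rajaratnam \cite{GR1,GR2} showed that hard and soft thresholding destroy positivity, and classified the off-diagonal preservers of matrices of all sizes. For preservers of fixed size with the diagonal free to vary, see \cite{GKR,BG}. We know of no earlier rates for the quantities in Definition \ref{def:signal}. The value $n/2$ reflects the known fact that positive definite functions on $S^{n-1}$ have about $n/2$ interior derivatives \cite{Z}. One vanishing derivative is exploited in \cite{DP}, and Davies \cite{Da} uses many of them to bound distance-avoiding sets. We need the precise price of a zero of each order $j\le n/2$. Theorem \ref{thm:schwarz} gives this price, and Theorem \ref{thm:exist} shows that positive definiteness adds only a subexponential factor to it.

\section{Background}
Until Section \ref{sec:explicit}, $n=2m+3$ is a large odd integer and $\alpha=(n-2)/2=m+\frac12$. The letter $C$ denotes positive constants which may depend on parameters declared fixed, but never on $N,n,\eps$ or on running indices. Positive definite functions are understood to be continuous.

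\subsection{Gegenbauer polynomials}
We refer to \cite{Sz} for classical identities. Let $w(s)=w(0)(1-s^2)^m$ be the density of one coordinate of a uniform point of $S^{n-1}$. Let $G_k=C_k^{(\alpha)}/C_k^{(\alpha)}(1)$ be its orthogonal polynomials, and put
\[ \lambda_k=k(k+2\alpha),\qquad \ell_k=k+\alpha,\qquad x_k=1+k/n. \]
The operator $L=(1-s^2)\partial_s^2-(2\alpha+1)s\partial_s$ is symmetric in $L^2(w)$, and $LG_k=-\lambda_kG_k$. We have $\int G_k^2w=1/d_k$, where $d_k=\binom{k+n-2}{n-2}+\binom{k+n-3}{n-2}$, so that
\begin{equation}\label{eq:dk}
C^{-n}x_k^{2\alpha}\le d_k\le C^nx_k^{2\alpha}.
\end{equation}
Write $\widehat u(k)=\int uG_kw$. The {\bf coefficients} of $u$ are the numbers $d_k\widehat u(k)$. By the Funk--Hecke formula, the kernel $u(\langle v,v'\rangle)$ acts on spherical harmonics of degree $k$ as multiplication by $\widehat u(k)$. By Schoenberg's theorem \cite{Sch}, $F$ is positive definite if and only if $F=\sum a_kG_k$ with $a_k\ge0$ and $\sum a_k<\infty$.

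\subsection{Three-term recurrence}
We use the identities
\begin{equation}\label{eq:rec}
sG_k=\frac{k+2\alpha}{2\ell_k}G_{k+1}+\frac{k}{2\ell_k}G_{k-1},\qquad
(1-s^2)G_k'=\frac{\lambda_k}{2\ell_k}(G_{k-1}-G_{k+1}).
\end{equation}
By the first, multiplication by $s$ moves coefficients according to a nearest neighbor Markov chain which steps up with probability at least $1/2$. Let $W(s)=\sum_{p\ge0\text{ even}}(p+1)^{-2}s^p$, so that $0\le W\le W(1)\le2$.

\begin{lemma}\label{lem:spread}
If $F$ is positive definite with coefficient $c$ in an odd degree $k_0$, then $WF$ is positive definite with coefficient at least $c/(18k^4)$ in every odd degree $k\ge k_0$.
\end{lemma}
\begin{proof}
Let $Z_p$ be the chain started at $k_0$. Since $Z_p^2-p$ is a submartingale, the hitting time of $k$ has mean at most $k^2$. This time is even, and is at most $2k^2$ with probability at least $1/2$. So the $k$th coefficient of $WG_{k_0}$ is at least $\frac12(2k^2+1)^{-2}$.
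\end{proof}

\subsection{Decay estimates}
\begin{lemma}\label{lem:decay}
Let $0\le r\le n$ and $0<h\le1$. If $u\in C^{2r}[-1,1]$ and $|u^{(i)}|\le B\,i!\,h^{-i}$ for $0\le i\le2r$, then
\[ |\widehat u(k)|\le C^nB\,x_k^{-\alpha}(hx_k)^{-2r}, \]
with $C$ absolute.
\end{lemma}
\begin{proof}
For $k<n$ this follows from $|\widehat u(k)|\le B$. Put $A=2n/h$, so that $|u^{(i)}|\le BA^i$. The identity
\[ (Lu)^{(i)}=(1-s^2)u^{(i+2)}-(2i+n-1)su^{(i+1)}-i(i+2\alpha)u^{(i)} \]
gives $|L^ru|\le B(5A^2)^r$ by induction. By Cauchy--Schwarz, $|\widehat u(k)|\le\lambda_k^{-r}d_k^{-1/2}\sup|L^ru|$. For $k\ge n$ we have $\lambda_k\ge(nx_k/2)^2$, and \eqref{eq:dk} finishes the proof.
\end{proof}

\section{A Schwarz lemma for the sphere}
In unconstrained rank, positive definite functions are power series, and the largest normalized one with a zero of order $j$ at the origin is $s^j$. We now find the substitute for $s^j$ in rank $n$. Throughout, $y=(1-s)/(1+s)$. The origin corresponds to $y=1$, and $s\mapsto-s$ corresponds to $y\mapsto1/y$.

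For $1\le j\le m$, let $X_j$ have the $\mathrm{Beta}(j,m+1-j)$ distribution. For $0\le s\le1$ define
\begin{equation}\label{eq:phi}
\phi_j(s)=(1-y)^j\,\E(1-X_jy)^{m-j}=(1-y)^j\,{}_2F_1(j-m,j;m+1;y),
\end{equation}
the second form being Euler's integral. Extend by $\phi_j(-s)=(-1)^j\phi_j(s)$, and let $\phi_0=1$. Put
\[ \mu_j=j(2\alpha-j)=\alpha^2-(\alpha-j)^2,\qquad \D=-s^2L+2ms(1-s^2)\partial_s. \]

\begin{lemma}\label{lem:phi}
On $[0,1]$, $\phi_j(s)$ is nondecreasing in $s$ and nonincreasing in $j$, and
\begin{equation}\label{eq:phibounds}
s^m\le(1-y)^{\mu_j/(m+1)}\le\phi_j(s)\le(2s)^j.
\end{equation}
Moreover, $\phi_j\in C^{2m-j}[-1,1]$, it has a zero of order exactly $j$ at the origin, and $\D\phi_j=\mu_j\phi_j$.
\end{lemma}
\begin{proof}
Monotonicity holds because $X_j$ increases stochastically with $j$ and $1-y\le1-X_jy$. The middle inequality in \eqref{eq:phibounds} follows from $1-X_jy\ge(1-y)^{X_j}$ and Jensen's inequality. The outer ones follow from $s\le1-y\le2s$ and $\mu_j\le m(m+1)$.

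In the variable $y$ we have $\D=-(1-y)^2(y\partial_y^2+\partial_y)-m(1-y^2)\partial_y$. Substituting $\phi=(1-y)^jV$ turns $\D\phi=\mu_j\phi$ into
\[ y(1-y)V''+\bigl(m+1-(2j+1-m)y\bigr)V'-j(j-m)V=0, \]
which is the hypergeometric equation of \eqref{eq:phi}. The order of the zero is clear from \eqref{eq:phi}. Let $\sum p_is^i$ be the Taylor series of $\phi_j|_{[0,1]}$ at $0$. Since $\D s^i=\mu_is^i+i(i+1)s^{i+2}$, we have $(\mu_j-\mu_i)p_i=(i-2)(i-1)p_{i-2}$. Hence $p_i=0$ whenever $i-j$ is odd and $i<2m+1-j$, so the extension is $C^{2m-j}$. Finally, $\D$ commutes with $s\mapsto-s$.
\end{proof}

Let $\V$ be the space of functions in $C^m[-1,1]$ which are smooth on $[-1,0]$ and on $[0,1]$. We give it the semi-inner product
\[ (g_1,g_2)=\int_0^\infty Tg_1\,Tg_2\,\frac{dy}{y},\qquad Tg=\frac{y^{m+1}}{m!}\,\partial_y^{m+1}g, \]
and write $\|g\|=(g,g)^{1/2}$. Let $\tilde g$ be the Taylor polynomial of $g$ of degree $m$ in the variable $y$, about $y=1$. The remainder equals $\int_1^y(y/z-1)^m\,Tg(z)\,dz/z$, so
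\begin{equation}\label{eq:taylor}
|g-\tilde g|\le|1-y|^m\,|\log y|^{1/2}\,\|g\|.
\end{equation}
Both the $G_k$ and the $\phi_j$ are orthogonal in this space.

\begin{lemma}\label{lem:norms}
\begin{enumerate}
\item If $g\in\V$ has coefficients $a_k$, then $\|g\|^2=\sum a_k^2\lambda_k/(2\ell_k)$. In particular, $k/2\le\|G_k\|^2\le k$.
\item Let $1\le j\le m$. If $g\in\V$ and $g^{(i)}(0)=0$ for $0\le i\le j$, then $(g,\phi_j)=0$. Moreover, $\|\phi_j\|^2=\mu_j/(2m+1-2j)$, which lies in $[1,n^2]$.
\end{enumerate}
\end{lemma}
\begin{proof}
(1) Bol's identity $\partial_z^{m+1}[z^mH(1/z)]=(-1)^{m+1}z^{-m-2}H^{(m+1)}(1/z)$, with $z=1+y=2/(1+s)$, gives
\begin{equation}\label{eq:bol}
Tg=\frac{(-1)^{m+1}}{m!}(1+s)\Bigl(\frac{1-s}{2}\Bigr)^{m+1}\partial_s^{m+1}\bigl[(1+s)^mg\bigr].
\end{equation}
Now $G_k=P_k^{(m,m)}/\binom{k+m}{m}$, and the Jacobi polynomials satisfy
\[ \partial_s\bigl[(1+s)^bP_k^{(a,b)}\bigr]=(k+b)(1+s)^{b-1}P_k^{(a+1,b-1)}. \]
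So $\partial_s^m[(1+s)^mG_k]=m!\,P_k^{(2m,0)}$, and for $k\ge1$,
\[ TG_k=(-1)^{m+1}(k+2m+1)\,\frac{1+s}{2}\Bigl(\frac{1-s}{2}\Bigr)^{m+1}P_{k-1}^{(2m+1,1)}(s). \]
Since $|dy/y|=2\,ds/(1-s^2)$, the orthogonality relations of $P^{(2m+1,1)}_{k-1}$ give the claim for polynomials. By \eqref{eq:bol}, $\|\cdot\|$ is dominated by the norm of the Sobolev space $W^{m+1,2}[-1,1]$. That space contains $\V$ and polynomials are dense in it, so the claim extends to $\V$.

(2) For $y\le1$, $\phi_j$ is a polynomial in $y$ of degree $m$, with linear coefficient $-\mu_j/(m+1)$. For $y\ge1$ it is, up to sign, the same polynomial in $1/y$. So $T\phi_j=0$ for $y<1$, and $T\phi_j=Q_j(1/y)$ for $y>1$, where $\deg Q_j\le m$, $Q_j(0)=0$ and $|Q_j'(0)|=\mu_j$. As $\phi_j\in C^{2m-j}$,
\[ Q_j(z)=z(1-z)^{m-j}q_j(z),\qquad \deg q_j\le j-1. \]
The polynomial $Q(y)=y^mQ_j(1/y)$ has degree less than $m$ and vanishes to order $m-j$ at $y=1$. Integrate $m!\,(g,\phi_j)=\int_1^\infty Q\,\partial_y^{m+1}g\,dy$ by parts $m$ times. There are no terms at infinity, because $\partial_y^ig=\mathcal O(y^{-i-1})$ for $i\ge1$. The terms at $y=1$ involve only derivatives of $g$ of order at most $j$. This proves the first assertion.

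In particular, $\phi_1,\dots,\phi_m$ are mutually orthogonal. The $j-1$ independent polynomials $Q_1,\dots,Q_{j-1}$ therefore span all $z(1-z)^{m-j+1}q(z)$ with $\deg q\le j-2$. So $q_j$ is orthogonal to lower degrees for the weight $z(1-z)^b$ on $[0,1]$, where $b=2m+1-2j$. Comparing values at $0$ gives $q_j(z)=\pm(j+b)P_{j-1}^{(1,b)}(1-2z)$. The integral
\[ \int_0^1z(1-z)^{b-1}P_{j-1}^{(1,b)}(1-2z)^2\,dz=\frac{j}{b(j+b)} \]
from \cite[7.391]{GRy} now gives $\|\phi_j\|^2=j(j+b)/b$.
\end{proof}

For $g$ smooth near the origin, let $\Pi_jg$ be the unique linear combination of $\phi_0,\dots,\phi_{j-1}$ having the same derivatives of order less than $j$ there.

\begin{theorem}[Schwarz lemma]\label{thm:schwarz}
For every polynomial $g$, $1\le j\le m$ and $0<s<1$,
\[ |g(s)-\Pi_jg(s)|\le\bigl(m+|\log y|^{1/2}\bigr)\,\|g\|\,\phi_j(s). \]
\end{theorem}
\begin{proof}
Write $g=\sum_{i=0}^mc_i\phi_i+g_0$, where $g_0\in\V$ and its derivatives of order at most $m$ vanish at the origin. By Lemma \ref{lem:norms} this decomposition is orthogonal, so $\|g_0\|\le\|g\|$ and $|c_i|\le\|g\|$ for $i\ge1$. We have $g-\Pi_jg=\sum_{i\ge j}c_i\phi_i+g_0$. Apply \eqref{eq:taylor} to $g_0$, and use $(1-y)^m=\phi_m\le\phi_i\le\phi_j$ for $j\le i\le m$.
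\end{proof}

\section{Existence of nearly extremal functions}
The functions $\phi_j$ need not be positive definite. We will repair the negative coefficients of $\phi_j$ using a function with a zero of slightly higher order, repair that one in turn, and so on. The process ends with the autocorrelation of a function on a cap, a smooth variant of the kernel in \cite[Theorem 4.1]{DP}.

\begin{lemma}\label{lem:cap}
Fix $1/\sqrt2<a<a'<1$. There is a positive definite $H\ge0$ with $H(1)=1$, vanishing on $[-1,2a^2-1]$, whose coefficients $c_k$ satisfy
\[ \sum c_k\lambda_k\le(1+o(1))\,\alpha^2\,\frac{a'^2}{1-a'^2}\qquad(n\to\infty). \]
If $t<1$ is fixed and $2a'^2<1+t$, then
\[ \min_{[t,1]}H\ge e^{-o(n)}\left(\frac{1-2a'^2/(1+t)}{1-a^2}\right)^m. \]
\end{lemma}
\begin{proof}
Fix a smooth $\chi$ which is positive on $(a,a')$ and zero elsewhere. Let $u=(1-s^2)^{-m/2}\chi$ and, with $z$ uniform on the sphere,
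\[ H(\langle v,v'\rangle)=\E\bigl[u(\langle v,z\rangle)\,u(\langle v',z\rangle)\bigr]\Big/\int u^2w. \]
This vanishes unless the angle between $v$ and $v'$ is less than $2\arccos a$. We have $c_k=d_k\widehat u(k)^2/\int u^2w$, so
\[ \sum c_k\lambda_k=\frac{\int(1-s^2)u'^2w}{\int u^2w}=\frac{\int(1-s^2)\bigl(\chi'+\frac{ms}{1-s^2}\chi\bigr)^2ds}{\int\chi^2\,ds}, \]
which gives the first estimate.

For the second, take $v,v'=(c,\pm\sqrt{1-c^2},0,\dots,0)$ with $c\ge\sqrt{(1+t)/2}$. Restrict to the $z$ with $|cz_1-(a+a')/2|\le1/n$ and $|z_2|\le1/n$. There each factor $u$ is at least $C^{-1}(1-a^2)^{-m/2}$. The density of $(z_1,z_2)$ is $\frac{n-2}{2\pi}(1-z_1^2-z_2^2)^{m-1/2}$, and $z_1^2+z_2^2\le2a'^2/(1+t)$ on our set for large $n$. Finally, $\int u^2w=\mathcal O(\sqrt n)$.
\end{proof}

In the rest of this section, $\gamma_0\in(0,1/2)$ is fixed and $C$ depends only on $\gamma_0$.

\begin{lemma}\label{lem:coeffs}
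Let $\delta>0$ be small in terms of $\gamma_0$, let $n$ be large in terms of both, and let $j$ be odd with $\gamma_0m\le j\le\alpha-\sqrt\delta\,n$. The coefficients $a_k$ of $\phi_j$ vanish for even $k$, and for odd $k$:
\begin{enumerate}
\item $|a_k|\le n^6k^{-4}$;
\item $a_k>0$ whenever $\lambda_k\le\mu_j$;
\item $a_k\ge\exp(-C\delta^{3/2}n)$ for some $k$ with $\lambda_k\le\mu_j-\delta n^2$.
\end{enumerate}
\end{lemma}
\begin{proof}
Write $\mu=\mu_j$, so that $\gamma_0m^2\le\mu\le n^2/4$.

(1) Lemma \ref{lem:norms} gives $|a_k|\le2n$. The rational function \eqref{eq:phi} is bounded by $C^n$ at complex points within $1/2$ of $[0,1]$. Cauchy's estimates and Lemma \ref{lem:decay} with $2r=2m-j-1$ therefore give $|a_k|\le C^nx_k^{j-m+2}$. This is at most $x_k^{-10}$ once $x_k$ exceeds a constant depending on $\delta$. The two bounds together prove (1), and they allow us to apply $\D$ term by term.

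(2) Let $\omega_k=\lambda_k/(4\ell_k)$, which increases from $\omega_0=0$. By \eqref{eq:rec},
\begin{align*}
\D G_k&=\frac{\lambda_k}{2\ell_k}\,s\,\bigl((k+1)G_{k+1}+(k+2\alpha-1)G_{k-1}\bigr)\\
&=\frac{\lambda_k}{\ell_k}\bigl(\ell_kG_k+\omega_{k+1}(G_{k+2}-G_k)+\omega_{k-1}(G_{k-2}-G_k)\bigr).
\end{align*}
With $b_k=\lambda_ka_k/\ell_k$, the equation $\D\phi_j=\mu\phi_j$ becomes
\begin{equation}\label{eq:b}
\omega_{k+1}(b_{k+2}-b_k)=\omega_{k-1}(b_k-b_{k-2})+\ell_k\Bigl(\frac{\mu}{\lambda_k}-1\Bigr)b_k.
\end{equation}
Since $s\phi_j(s)\ge0$, we have $b_1>0$. By induction $0<b_1\le b_3\le\dots\le b_{k^*}$, where $k^*$ is the largest odd integer with $\lambda_{k^*}\le\mu$.

(3) We first find a large coefficient not far above $k^*$. Let $A=\delta^{-2}$, and let $p$ be odd with $An\le p-1\le An+2$. Put $\theta_k=\int s^pG_kw/\int|s|^pw$ for odd $k$. Let $\zeta\in[0,1]$ have density proportional to $s^pw(s)$. We have
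\[ -\log(1-y)\le\frac{1-s}{2s}\le\frac{1-s^2}{4s^2},\qquad \E\,\frac{1-\zeta^2}{\zeta^2}=\frac{2(m+1)}{p-1}. \]
So \eqref{eq:phibounds} and Jensen's inequality give
\begin{equation}\label{eq:moment}
\sum a_k\theta_k=\E\,\phi_j(\zeta)\ge\exp\Bigl(-\frac{\mu}{2An}\Bigr)\ge e^{-\delta^2n/8}.
\end{equation}
By the classical Gegenbauer expansion of $s^p$, we have $\theta_k=0$ for $k>p$, and for $k\le p$,
\[ \frac{\theta_{k+2}}{\theta_k}=\frac{p-k}{p+k+n}=1-\frac{\lambda_{k+2}-\lambda_k}{2(p+k+n)}. \]
Thus $\theta_k\in[0,1]$ is nonincreasing, and $\theta_k\le\exp(-(\lambda_k-\lambda_1)/(2p+4n))$ for $k\le n$. By (1), the terms of \eqref{eq:moment} with $\lambda_k>\mu+\delta^2n^2$ total at most
\[ Cn^6\exp\Bigl(-\frac{\mu+\delta^2n^2}{2(A+2)n}\Bigr). \]
Because $A\delta^2n^2-2\mu\ge n^2/2$, this is exponentially smaller than $\exp(-\mu/(2An))$. Hence $b_k\ge a_k\ge e^{-\delta^2n}$ for some $k$ with $\lambda_k\le\mu+\delta^2n^2$.

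We have $k^*\ge n/C$ and $\lambda_{k+2}-\lambda_k\ge2n$. For $k^*/2\le k\le n$, the numbers $\omega_{k\pm1}$, $\ell_k$ and $\lambda_k/n$ lie between $n/C$ and $Cn$. In this range, \eqref{eq:b} lets $\max\{|b_{k-2}|,|b_k|\}$ grow by at most a factor $C$ per step. The degree just found is at most $\delta^2n$ steps above $k^*$, and $b_k\le b_{k^*}$ below $k^*$. Therefore $b_{k^*}\ge e^{-C\delta^2n}$.

Finally we descend. Let $k_*$ be the largest odd integer with $\lambda_{k_*}\le\mu-\delta n^2$, and let $I$ be the set of odd $k$ with $k_*\le k<k^*$. Then $|I|\le\delta n$, and $k_*>k^*/2$ as $\delta$ is small. Put $\rho_k=b_{k+2}/b_k\ge1$ for $k<k^*$. Dividing \eqref{eq:b} by $\omega_{k+1}b_k$ gives
\[ \rho_k-1\le1-\rho_{k-2}^{-1}+C\delta\qquad(k\in I). \]
Summing, and using $\log^2\rho\le\rho+\rho^{-1}-2$, we get $\sum_I\log^2\rho_k\le1+C\delta|I|$. By Cauchy--Schwarz, $\log(b_{k^*}/b_{k_*})\le C\delta^{3/2}n$. Since $a_{k_*}\ge b_{k_*}/(2n)$, the degree $k_*$ satisfies (3).
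\end{proof}

The exponent $3/2$ is what matters here: we can afford $1/\delta$ repairs.

\begin{theorem}\label{thm:exist}
Fix $\gamma_0\in(0,1/2)$ and $\eta>0$. There is $s_0>0$ such that, for all large odd $n$ and all odd $j\in[\gamma_0m,(1-\gamma_0)m]$, some odd positive definite $F$ on $S^{n-1}$ satisfies
\[ F(1)=1,\qquad F\ge e^{-\eta n}\phi_j\ \text{ on }[0,1],\qquad F\le\phi_j\ \text{ on }[0,s_0]. \]
\end{theorem}
\begin{proof}
Let $\delta$ be small. Choose odd integers $j=j_0<\dots<j_q$ with $q\le1/\delta$ and $\mu_{j_{i+1}}-\mu_{j_i}\le\delta n^2$, where $j_q$ is the largest odd integer not exceeding $\alpha-\sqrt\delta\,n$. Then $\mu_{j_q}\ge\alpha^2-2\delta n^2$. Let $k^*$ be the largest odd integer with $\lambda_{k^*}\le\mu_{j_q}$.

Take $H$ from Lemma \ref{lem:cap} with $a'^2/(1-a'^2)\le1+\delta$, and let $s_0=2a^2-1$. By Markov's inequality, $H$ has a coefficient at least $\delta/(2n)$ in some degree $k_0$ with $\lambda_{k_0}\le(1+3\delta)\alpha^2$. If $k_0>k^*$, the chain in \eqref{eq:rec} descends directly to $k^*$ in $p\le C\delta n$ steps with probability at least $C^{-p}$. If $k_0\le k^*$, it is at an odd degree at most $k^*$ after $p\le1$ steps with probability at least $1/2$. Let $F_{q+1}$ be the odd part of $s^pH$. It is positive definite, nonnegative on $[0,1]$ and zero on $[0,s_0]$. It has a coefficient at least $\nu_{q+1}=e^{-C\delta n}$ in an odd degree $k$ with $\lambda_k\le\mu_{j_q}$.

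For $1\le i\le q$, let $\nu_i=\exp(-C\delta^{3/2}n)$ be the bound in Lemma \ref{lem:coeffs}(3). Define
\[ F_i=\phi_{j_i}+18n^6\nu_{i+1}^{-1}\,WF_{i+1},\qquad i=q,q-1,\dots,0. \]
Suppose $F_{i+1}$ is positive definite and has a coefficient at least $\nu_{i+1}$ in an odd degree with $\lambda_k\le\mu_{j_i}$. By Lemma \ref{lem:spread} and Lemma \ref{lem:coeffs}(1)--(2), the second summand outweighs every negative coefficient of $\phi_{j_i}$. So $F_i$ is positive definite. Its coefficients are at least those of $\phi_{j_i}$, so Lemma \ref{lem:coeffs}(3) supplies the hypothesis for the next step.

By the same induction, each $F_i$ is odd, $F_i\ge\phi_{j_i}$ on $[0,1]$, and $F_i\le F_i(1)\phi_j$ on $[0,s_0]$. Finally,
\[ F_0(1)\le(37n^6)^{q+1}\exp\bigl(C\delta n+Cq\delta^{3/2}n\bigr)\le e^{C\sqrt\delta\,n} \]
for large $n$. Choose $\delta$ with $C\sqrt\delta\le\eta$, and let $F=F_0/F_0(1)$.
\end{proof}

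\section{Delsarte's method for finitely many features}
As in Delsarte's method, upper bounds come from a test function which is nearly orthogonal to every $G_k$. For finite $N$ we must also control its size. In this section $0<t<t'<1$ and $\eta\in(0,1)$ are fixed. We assume that $n$ is large and $\eps$ is small in terms of these three numbers only, and that $1\le j\le(1-\eta)m$.

\begin{lemma}\label{lem:test}
There is a continuous $u=u_+-u_\eps$, where $u_\eps$ is supported in $[-\eps,\eps]$ and $u_+\ge0$ is supported in $[t,t']$ with $\int u_+w=1$, such that
\[ \sup|u|\le C^n\eps^{-j},\qquad \sum_k|\widehat u(k)|\le n^3\phi_j(t'),\qquad \sum_kx_k^{m+2}|\widehat u(k)|\le C^n\eps^{-j-4}. \]
\end{lemma}
\begin{proof}
Let $u_+$ be the normalized multiple of $((s-t)(t'-s))_+^{3n}$. By Cauchy's estimates, $|u_+^{(i)}|\le C^ni!$ for $i\le2n$. The functional $\Lambda g=\int(\Pi_jg)u_+w$ depends only on the derivatives of $g$ of order less than $j$ at the origin. By Theorem \ref{thm:schwarz}, for polynomials $g$,
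\begin{equation}\label{eq:plus}
\Bigl|\int gu_+w-\Lambda g\Bigr|\le Cn\,\phi_j(t')\,\|g\|.
\end{equation}
As $s^l$ is a convex combination of $G_0,\dots,G_l$, we have $\|s^l\|\le\sqrt l$, so $|\Lambda s^l|\le1+Cn\sqrt l$. Hence the numbers $\pi_l=\Lambda\bigl(s^l(1+s)^{-m}\bigr)$ satisfy $|\pi_l|\le C^n$. They vanish for $l\ge j$.

Next we represent $\Lambda$ approximately at each scale $h\in(0,1/4]$. Let $\chi_l=(1-s^2)_+^{3n}p_l(s)$, where $\deg p_l\le m$ and $\int\chi_l\,s^i\,ds=\delta_{il}$ for $0\le i,l\le m$. Expanding in Legendre polynomials shows that the monomial coefficients of any polynomial of degree at most $m$ are bounded by $C^n$ times its $L^2[-\frac12,\frac12]$ norm. So the Gram matrix of $1,\dots,s^m$ for the weight $(1-s^2)_+^{3n}$ has inverse of norm at most $C^n$, and the monomial coefficients of $p_l$ are at most $C^n$. Put
\[ u_h(s)=\frac{(1+s)^m}{w(s)}\sum_{l<j}\pi_l\,h^{-l-1}\chi_l(s/h). \]
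On $[-h,h]$, which contains its support, $u_h$ agrees with a function holomorphic and bounded by $C^nh^{-j}$ on the disc $|s|\le2h$. Thus
\begin{equation}\label{eq:uh}
|u_h^{(i)}|\le C^nh^{-j}\,i!\,h^{-i}\qquad(0\le i\le2n),
\end{equation}
with $C$ independent of $h$. Taking $h=\eps$ and $i=0$ gives the first bound of the lemma.

By construction, $\int gu_hw=\Lambda g$ for $g=s^i(1+s)^{-m}$ with $0\le i\le m$. These functions span the polynomials in $y$ of degree at most $m$. Since $\Lambda g=\Lambda\tilde g$, \eqref{eq:taylor} gives
\begin{equation}\label{eq:scale}
|\widehat{u_h}(k)-\Lambda G_k|\le C^nh^{m-j}\sqrt k.
\end{equation}
Together with \eqref{eq:plus}, this yields
\begin{equation}\label{eq:low}
|\widehat u(k)|\le\sqrt k\,\bigl(Cn\,\phi_j(t')+C^n\eps^{m-j}\bigr).
\end{equation}
We also claim that
\begin{equation}\label{eq:high}
|\widehat u(k)|\le C^nx_k^{j-m+1}\min\{1,(\eps x_k)^{-2n}\}.
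\end{equation}
Lemma \ref{lem:decay} with $r=n$ gives this bound for $u_+$, and by \eqref{eq:uh} also for $u_\eps$ when $\eps x_k\ge1$. If $\eps x_k<1$, take $h=1/(4x_k)$. Lemma \ref{lem:decay} with $r=0$ bounds $\widehat{u_h}(k)$ as required, and two applications of \eqref{eq:scale} do the same for $\widehat{u_h}(k)-\widehat{u_\eps}(k)$.

Summing \eqref{eq:high} gives the third bound of the lemma. For the second, recall that $m-j\ge\eta m$ and $\phi_j(t')\ge t^m$. By \eqref{eq:high}, there is a constant $B$ such that $|\widehat u(k)|\le t^mx_k^{-2}$ when $x_k>B$. There are at most $Bn$ other terms. For these we use \eqref{eq:low}, where $C^n\eps^{m-j}\le t^m$ as $\eps$ is small. The total is at most $Cn^{5/2}\phi_j(t')$.
\end{proof}

The next lemma replaces Schoenberg's theorem. It tests $f$ on the highest weight harmonics, which concentrate near a great circle and can therefore be detected with few points.

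\begin{lemma}\label{lem:finite}
The coefficients $a_k$ of a thresholder $f$ satisfy
\[ |a_k|\le e^{\eta n}\bigl(1+C^nx_k^{m+2}/N\bigr). \]
\end{lemma}
\begin{proof}
The $2\times2$ minors give $|f|\le1$. Let $Y(z)=(z_1+iz_2)^l$, a spherical harmonic of degree $l$. Draw $v_1,\dots,v_N$ independently with density $|Y|/\|Y\|_{L^1}$ on the sphere. Evaluate the quadratic form of the thresholded Gram matrix at the vector with entries $Y(v_a)/|Y(v_a)|$. Taking expectations,
\[ 0\le N+N(N-1)\,\frac{a_l}{d_l}\,\frac{\|Y\|_{L^2}^2}{\|Y\|_{L^1}^2}. \]
Under the uniform measure, $z_1^2+z_2^2$ is $\mathrm{Beta}(1,\alpha)$. Its $p$th moment is $\Gamma(p+1)\Gamma(\alpha+1)/\Gamma(p+\alpha+1)$, which by Stirling's formula is within a factor $C^n$ of $(1+p/n)^{-\alpha}$. So $\|Y\|_{L^1}^2/\|Y\|_{L^2}^2\le C^nx_l^{-\alpha}$, and \eqref{eq:dk} gives $a_l\ge-C^nx_l^\alpha/N$.

For $0<\rho<1$, the sum $\sum a_l\rho^l$ is an average of $f$ against the Poisson kernel, so it is at most $1$. Therefore
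\[ |a_k|\rho^k\le1+\frac{C^n}{N}\sum_lx_l^\alpha\rho^l. \]
Take $\rho=e^{-\eta/x_k}$, so that $\rho^{-k}\le e^{\eta n}$. Since $x_l\le(x_k/\eta)\rho^{-l/n}$ and $\alpha\le n/2$, the last sum is at most $3(x_k/\eta)^{\alpha+1}$.
\end{proof}

\begin{theorem}\label{thm:upper}
Under the standing assumptions of this section, for every $N\ge2$,
\begin{align}
S_{N,n}(\eps,t)&\le n^3e^{\eta n}\phi_j(t')+C^n\eps^{-j-4}/N,\label{eq:up1}\\
\Sad_{N,n}(\eps,t)&\le2n^3\phi_j(t')+C^n\eps^{-j}\sqrt{\log N/N}.\label{eq:up2}
\end{align}
\end{theorem}
\begin{proof}
Let $u$ be as in Lemma \ref{lem:test}. For a thresholder $f$, Parseval's identity in $L^2(w)$ gives
\[ \inf_{[t,1]}f\le\int fu_+w=\int fuw=\sum_ka_k\widehat u(k). \]
Lemmas \ref{lem:test} and \ref{lem:finite} now give \eqref{eq:up1}.

For \eqref{eq:up2}, let $p=\lfloor N/2\rfloor$. Draw $v_1,\dots,v_p,v_1',\dots,v_p'$ independently and uniformly from $S^{n-1}$, and let $K_{ab}=u(\langle v_a,v_b'\rangle)/p$. Let $0\le c<\Sad$. For every outcome there are unit vectors $r_a,r_b'$ such that $\langle r_a,r_b'\rangle$ is $0$ when $|\langle v_a,v_b'\rangle|\le\eps$ and is at least $c$ when $\langle v_a,v_b'\rangle\ge t$. Hence
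\[ \frac cp\sum_{a,b}u_+(\langle v_a,v_b'\rangle)\le\sum_{a,b}K_{ab}\langle r_a,r_b'\rangle\le p\,\|K\|_{\mathrm{op}}. \]
The left side has mean $cp$, so $\Sad\le\E\|K\|_{\mathrm{op}}$.

We use Rudelson's inequality \cite{Ru} in the following form. If $Y_1,\dots,Y_p$ are independent random vectors of norm at most $B$ in a separable Hilbert space and $\Sigma=\sum Y_a\otimes Y_a$, then
\begin{equation}\label{eq:rud}
\E\|\Sigma\|_{\mathrm{op}}\le2\|\E\Sigma\|_{\mathrm{op}}+8B^2\log(2p).
\end{equation}
(Symmetrization and the matrix Rademacher bound \cite[Theorem 4.1.1]{Tr}, applied in the span of the $Y_a$, give $\E\|\Sigma-\E\Sigma\|_{\mathrm{op}}\le2B(2\log(2p)\,\E\|\Sigma\|_{\mathrm{op}})^{1/2}$, which implies \eqref{eq:rud}.)

Apply \eqref{eq:rud} to the rows of $K$, conditionally on the $v_b'$, with $B^2=\sup|u|^2/p$. The conditional mean of $K^TK$ is the Gram matrix of the functions $u(\langle\cdot,v_b'\rangle)/\sqrt p$ in $L^2(S^{n-1})$. Applying \eqref{eq:rud} again to these functions, and then the Funk--Hecke formula, gives
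\[ \E\|K\|_{\mathrm{op}}^2\le4\max_k|\widehat u(k)|^2+24\sup|u|^2\,\frac{\log(2p)}{p}. \]
Lemma \ref{lem:test} finishes the proof.
\end{proof}

\section{Explicit signal bounds and the adaptivity gap}\label{sec:explicit}
From now on $n$ may have either parity. We first turn a positive definite function which is merely small near the origin into a thresholding procedure.

\begin{lemma}\label{lem:round}
Let $F$ be positive definite on $S^{n-1}$ with $F(1)=1$. Let $\Delta=\max_{[-\eps,\eps]}|F|$ and $c=\min_{[t,1]}F$. Then
\[ S_{N,n}(\eps,t)\ge\frac{c}{1+N\Delta}. \]
If $\eps<1/2$, then also $\Sad_{N,n}(\eps,t)\ge(c-\theta)/(1+\theta)$, where $\theta=5^n\sqrt N\,\Delta$.
\end{lemma}
\begin{proof}
Choose a continuous $g$ with $|g|\le\Delta$ which equals $F$ on $[-\eps,\eps]$ and vanishes for $|s|\ge t$. The matrix $(g(M_{ab}))$ has zero diagonal and norm at most $N\Delta$. So $((F-g)(M_{ab}))+N\Delta I$ is positive semidefinite, and $(F-g)/(1+N\Delta)$ is a thresholder.

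For the second bound we may assume $\Delta>0$. Using a $\frac12$-net, partition the sphere into at most $5^n$ cells of diameter at most $1$. This partitions the features, and $M_{ab}\ge1/2$ within each cell. Let $\theta_0=\sqrt N\Delta$, and let $e_b$ be the standard basis of $\mathbb R^N$. For each unordered pair of distinct cells $U,V$, assign the vector $-\theta_0^{1/2}e_b$ to $b\in V$, the vector
\[ \theta_0^{-1/2}\sum_{b\in V,\ |M_{ab}|\le\eps}F(M_{ab})\,e_b \]
to $a\in U$, and zero to all other features. These vectors have squared norm at most $\theta_0$. Add the Gram matrices of all these systems to $(F(M_{ab}))$. The sum is positive semidefinite, it vanishes wherever $|M_{ab}|\le\eps$, and no entry has changed by more than $\theta$. Raise the diagonal to $1+\theta$ and divide by $1+\theta$.
\end{proof}

\subsection{Unconstrained rank}
Without a rank constraint the answer is elementary and needs no limit. The lower bound uses Hadamard powers to suppress small entries, as in \cite{Al}. The upper bound uses an approximate form of the multiplicative midconvexity of entrywise preservers \cite{Va}.

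\begin{theorem}\label{thm:free}
For all $N,n\ge2$ and $0<\eps<t<1$, we have $S_{N,n}(\eps,t)\ge\frac12t^{\kappa+2}$. If $n\ge N$, then $S_{N,n}(\eps,t)\le5t^\kappa$.
\end{theorem}
\begin{proof}
For the first claim, apply Lemma \ref{lem:round} to $s^j$, where $j$ is the least odd integer with $j\ge\kappa$.

For the second, let $f$ be a thresholder and $p=\lfloor N/2\rfloor$. Given $a,b\in[0,1]$, take $p$ vectors $ae_0+\sqrt{1-a^2}\,e_i$ and $p$ vectors $be_0+\sqrt{1-b^2}\,e_i$, with all $2p$ indices $i\ge1$ distinct. Averaging the thresholded Gram matrix over the two blocks gives a positive semidefinite $2\times2$ matrix, so
\[ f(ab)^2\le\min\{1,p^{-1}+|f(a^2)|\}\cdot\bigl(p^{-1}+|f(b^2)|\bigr). \]
Let $B=\sup_{0\le r\le1}p^r|f(\eps^r)|\le p$. For $r\le1/2$ take $(a^2,b^2)=(1,\eps^{2r})$. For $r\ge1/2$ take $(a^2,b^2)=(\eps,\eps^{2r-1})$. In both cases $f(\eps^r)^2\le(B+1)p^{-2r}$. So $B^2\le B+1$ and $B<5/3$. If $\eps^r=t$, then $p^{-r}\le3N^{-r}=3t^\kappa$.
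\end{proof}

\subsection{Entrywise thresholding}
Laplace's method applied to the Beta integral in \eqref{eq:phi} gives
\begin{equation}\label{eq:laplace}
\phi_j(t)^{1/j}\to\beta(\gamma,t)\qquad\text{as }m\to\infty,\ j/m\to\gamma\in(0,1).
\end{equation}
The function $\beta$ is continuous for $0<\gamma<1$, and also at the endpoints. Indeed, as $\gamma\to0$, the substitution $\xi=\gamma z$ shows that the maximum in \eqref{eq:beta} tends to $\max_{z\ge0}ze^{1-(1+y)z}=1/(1+y)$. As $\gamma\to1$ it tends to $1$, because it lies between $(1-\gamma y)^{(1-\gamma)/\gamma}$ and $1$.

\begin{theorem}\label{thm:main}
Fix $t\in(0,1)$. Along any sequence of triples $(N,n,\eps)$ with $\eps\to0$ and $J=\min\{\kappa,n/2\}\to\infty$,
\[ S_{N,n}(\eps,t)=\bigl(\beta(2J/n,t)+o(1)\bigr)^J. \]
\end{theorem}
\begin{proof}
Passing to a subsequence, assume $2J/n\to\gamma\in[0,1]$. We must show that $S^{1/J}\to\beta(\gamma,t)$. By monotonicity in $n$, we may take $n$ odd. Let $\eta>0$ be small.

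\emph{Upper bound.} Suppose $\gamma>0$, so that $n=\mathcal O(J)$. Apply \eqref{eq:up1} with $j=\lfloor(1-2\eta)J\rfloor$. Since $1/N\le\eps^J$, the second term is at most $C^n\eps^{2\eta J-4}$, whose $J$th root tends to zero. By \eqref{eq:laplace},
\[ \limsup S^{1/J}\le e^{2\eta/\gamma}\,\beta\bigl((1-2\eta)\gamma,t'\bigr)^{1-2\eta}. \]
Let $\eta\to0$ and $t'\to t$. If $\gamma=0$, fix $\gamma'\in(0,1)$ and lower $n$ to an odd integer asymptotic to $2J/\gamma'$. This leaves $J$ unchanged and does not decrease $S$. So $\limsup S^{1/J}\le\beta(\gamma',t)$, and we let $\gamma'\to0$.

\emph{Lower bound.} If $\gamma=1$, the function $H$ of Lemma \ref{lem:cap} is a thresholder for small $\eps$. Letting $a,a'\to1/\sqrt2$ gives $\liminf S^{1/J}\ge2t/(1+t)$.

If $\gamma<1$, then eventually $J=\kappa$. Let $j$ be odd and asymptotic to $(1+\eta)J$. Take $F=s^j$ if $\gamma=0$, and take $F$ from Theorem \ref{thm:exist} otherwise. By \eqref{eq:phibounds}, in either case
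\[ \Delta\le(2\eps)^j=N^{-1-\eta+o(1)}. \]
Lemma \ref{lem:round} gives $S\ge\frac12t^j$ in the first case and $S\ge\frac12e^{-\eta n}\phi_j(t)$ in the second. Take $J$th roots, use \eqref{eq:laplace}, and let $\eta\to0$.
\end{proof}

\begin{remark}\label{rem:strict}
Let $0<\gamma<1$. Taking $\xi=\gamma/(1+y)$ in \eqref{eq:beta} gives $\beta(\gamma,t)>t$, and taking $\xi=\gamma$ gives $\beta(\gamma,t)^\gamma>2t/(1+t)$. So when $N=\eps^{-\gamma n/2}$, the signal exponentially exceeds both its unconstrained rank value $t^\kappa$ and its value for unlimited $N$. Neither Hadamard powers nor the thresholding functions of \cite{DP} are optimal in this range.
\end{remark}

\begin{remark}
The functions of \cite{DP} are thresholders for every $N$, and $H$ is one of them. So, as $n\to\infty$ and $\eps\to0$, the best signal within that class is $(2t/(1+t)+o(1))^{n/2}$.
\end{remark}

\subsection{Adaptive thresholding}
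\begin{theorem}\label{thm:adaptive}
Fix $t\in(0,1)$. Along any sequence with $\eps\to0$ and $J'=\min\{\kappa/2,n/2\}\to\infty$,
\[ \Sad_{N,n}(\eps,t)\le\bigl(\beta(2J'/n,t)+o(1)\bigr)^{J'}. \]
Equality holds if in addition $n=o(\log N)$.
\end{theorem}
\begin{proof}
Follow the proof of Theorem \ref{thm:main} with $J'$ in place of $J$. For the upper bound, use \eqref{eq:up2}. Eventually $\sqrt{\log N/N}\le N^{-(1-\eta)/2}\le\eps^{(1-\eta)J'}$, so its second term is at most $C^n\eps^{\eta J'}$, which is negligible as before.

For the lower bound, the case $\gamma=1$ is unchanged. If $\gamma<1$, then $j$ is asymptotic to $(1+\eta)\kappa/2$, so $\Delta\le N^{-(1+\eta)/2+o(1)}$. Since $5^n=N^{o(1)}$, Lemma \ref{lem:round} applies with $\theta\le N^{-\eta/2+o(1)}$. On the other hand, $c\ge e^{-\mathcal O(\kappa)}=N^{-o(1)}$. Hence $\Sad\ge c/2$ eventually, and we conclude as before.
\end{proof}

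The condition $n=o(\log N)$ is automatic when $J'/n$ stays away from zero. Whenever it holds, access to the whole matrix is worth, on the exponential scale, exactly a reduction from $N$ features to $\sqrt N$.

\section{Questions and remarks}
One regime of the adaptive problem remains undetermined. If $\eps\to0$, $\kappa\to\infty$ and $n$ is at least a constant multiple of $\log N$, our bounds give only
\[ t^{(1+o(1))\kappa}\le\Sad_{N,n}(\eps,t)\le t^{(1/2+o(1))\kappa}. \]

\begin{question}
Does adaptivity still halve the exponent when the rank is unconstrained?
\end{question}

We have also not determined the exponential rate when $\eps$ is fixed and $\log N$ is proportional to $n$.

\subsection{Thresholding at the noise level}\label{sec:stat}
In statistics one takes $\eps$ to be a fixed multiple of $\sqrt{\log N/n}$, with $\log N=o(n)$ \cite{BL}. Then
\[ \kappa=(2+o(1))\frac{\log N}{\log(n/\log N)}, \]
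which is bounded exactly when $N\le n^{\mathcal O(1)}$. In that case, Theorem \ref{thm:free} thresholds every sample correlation matrix, with no sparsity assumption, and keeps all correlations at least $t$ bounded away from zero. If instead $\log N/\log n\to\infty$, Theorem \ref{thm:adaptive} shows that the worst case signal of every procedure tends to zero. So the collapse found in \cite{DP} is absent for polynomially many features, and beyond that range it affects arbitrary procedures as well as entrywise functions.

\end{document}
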